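# Optimal regularity of quasi-solution branches for parametric monotone vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how regularly an Ekeland-type quasi-solution of a monotone, cone-convex vector equilibrium problem in a Hilbert space can depend on a parameter. The parameter ranges over a bounded subset of a Hilbert space, and the bifunction is Lipschitz in its last variable. Suppose that the bifunction and the convex feasible set are Lipschitz in the parameter. We prove that all such problems have branches of $\varepsilon$-quasi-solutions with modulus of continuity $O(\omega)$, for every $\varepsilon>0$ and through every proper solution, if and only if
$$\int_0^1 \frac{t\log(1/t)}{\omega(t)^2}\,dt<\infty .$$
For $\alpha$-Hölder dependence with $\alpha<1$, the exact condition is $\int_0^1t^{2\alpha-1}\omega(t)^{-2}dt<\infty$. The constants do not depend on any dimension. When the dual ordering cone is solid, the same conditions give selections of the perturbation mapping, and for $\alpha<1$ they are again necessary. For Lipschitz data and a finite-dimensional decision space, we construct Lipschitz branches of quasi-solutions. In infinite dimensions, every branch may have infinite length.

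**MSC:** 49K40; 47H05; 54C65; 90C29; 90C31

**Keywords:** Parametric vector equilibrium problems; Perturbation mapping; Solution mapping; Monotone operator; Selection; $S$-derivative

## 1 Introduction

A basic question about a parametric equilibrium problem is whether an equilibrium can be followed as the data change, and how fast it has to move. Derivatives of set-valued mappings address this question at a single point. A selection with a known modulus of continuity answers it on the whole parameter set.

Tanino [1], Shi [2] and Chuong [3] estimated contingent derivatives and $S$-derivatives of perturbation mappings in vector optimization. Li and Li [4] treated weak vector equilibrium problems. Deng and Zhao [5], our starting point, studied the $S$-derivatives of the perturbation and solution mappings of Pareto vector equilibrium problems. Their estimates for the solution mapping take Robinson metric regularity and a Lipschitz-like property as hypotheses. We ask how much regularity follows from convexity and monotonicity alone.

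Exact solutions may have no continuous selection. Even under strong monotonicity, a Lipschitz motion of the feasible set gives only the Hölder exponent $1/2$ in general; see Yen [6]. Han and Pang [7] study conditions for continuous and Lipschitz selections of exact solutions of variational inequalities. Without additional conditions, it is natural to use the quasi-solutions of Ekeland's principle [8], which solve the problem after a perturbation of arbitrarily small slope. Attouch and Riahi [9] studied semicontinuity of sets of Ekeland points, and Georgiev [10] obtained continuous selections for convex minimization. For monotone problems, Tikhonov regularization and the resolvent estimates associated with Vladimirov's pseudo-distance [11, 12] give selections with half the Hölder exponent of the data. We know of no better published modulus in this generality.

We show that the true loss is logarithmic, and we identify it exactly. The following statements hold under the monotonicity, convexity and continuity assumptions of Sect. 2, for problems having a proper solution.

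* For Lipschitz data in Hilbert spaces, the modulus $t\log(1/t)(\log\log(1/t))^\beta$ can always be attained if and only if $\beta>1/2$.
* For $\alpha$-Hölder data with $\alpha<1$, the modulus $t^\alpha(\log(1/t))^\beta$ can always be attained if and only if $\beta>1/2$.
* For decisions in $\mathbb R^d$, there is no loss, over any metric parameter space. The Lipschitz constant must grow at least linearly in $d$.

The Hilbert space construction uses two known devices: recursive regularization, as in Allen-Zhu [13], and approximation by restriction to a net followed by Kirszbraun extension [14]. Its main point is that the errors from different scales add in squares, both in the decision variable and in the residual. The finite-dimensional construction is different and uses Steiner points.

Section 2 introduces the problem and relates it to families of monotone operators. Section 3 proves two selection theorems for these families. Section 4 treats the perturbation mapping. Section 5 proves the main characterization for the solution mapping and gives an example concerning the $S$-derivative.

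## 2 Preliminaries

Let $X$ and $Y$ be real Hilbert spaces. We write $|\cdot|$ for norms, $\mathbb B$ for closed unit balls, $N_Z$ for the normal cone to a convex set $Z$, and $\operatorname{haus}$ for the Hausdorff distance. Let $C\subset Y$ be a closed, convex and pointed cone with positive dual cone $C^*$, and fix $e\in C\setminus\{0\}$. For $\Omega\subset Y$, put
$$\min\nolimits_C\Omega=\{z\in\Omega\mid(\Omega-z)\cap(-C)=\{0\}\}.$$

Let $(P,\rho)$ be a metric space, $U\subset X$ a convex set, $K:P\to2^U$ and $f:P\times U\times U\to Y$. We assume the following for some $\kappa>0$.

**(A1)** Each $K(p)$ is nonempty, closed and convex, and $\operatorname{haus}(K(p),K(q))\le\kappa\rho(p,q)$.

**(A2)** The mapping $f(p,x,y)$ is continuous in $x$ and $C$-convex in $y$. Moreover, $f(p,x,x)=0$ and $f(p,x,y)+f(p,y,x)\in-C$.

**(A3)** $|f(p,x,y)-f(q,x,y')|\le\kappa(\rho(p,q)+|y-y'|)$.

**Definition 2.1** For $\varepsilon\ge0$, the set of *$\varepsilon$-quasi-solutions* is
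$$E_\varepsilon(p)=\{x\in K(p)\mid f(p,x,y)+\varepsilon|y-x|e\notin-C\setminus\{0\}\ \ \forall y\in K(p)\}.$$
A point $\bar x\in K(\bar p)$ is a *proper solution with weight $\mu\in Y$* if $\langle\mu,\cdot\rangle>0$ on $C\setminus\{0\}$, $\langle\mu,e\rangle=1$, and $\langle\mu,f(\bar p,\bar x,y)\rangle\ge0$ for all $y\in K(\bar p)$.

Thus $E_0$ is the solution mapping of [5]. A problem is *scalar* if $Y=\mathbb R$, $C=\mathbb R_+$ and $e=1$. Every solution of a scalar problem is proper.

**Definition 2.2** Let $0<\alpha\le1$. The data are *$\alpha$-Hölder* if $P$ is a subset of a Hilbert space, $\operatorname{diam}P\le1$, and (A1)–(A3) hold with $\rho(p,q)=|p-q|^\alpha$.

Any bounded parameter set can be rescaled to meet the diameter condition.

**Definition 2.3** A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. A mapping $x$ is *$\omega$-continuous* if $|x(p)-x(q)|\le L\omega(|p-q|)$ for some $L$. We call $\omega$ *$\alpha$-admissible* if
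$$\int_0^1\frac{t^{2\alpha-1}}{\omega(t)^2}\,dt<\infty\quad(\alpha<1),\qquad\int_0^1\frac{t\log(1/t)}{\omega(t)^2}\,dt<\infty\quad(\alpha=1).$$

Put $M_n=2^{\alpha n}\omega(2^{-n})$. Since $\omega(t)\le\omega(2t)\le2\omega(t)$, admissibility is equivalent to
$$\sum_{n\ge0}M_n^{-2}<\infty\quad(\alpha<1),\qquad\sum_{n\ge0}(n+1)M_n^{-2}<\infty\quad(\alpha=1).\tag{1}$$
For $\alpha=1$, the sequence $M_n$ is nondecreasing.

**Definition 2.4** ([2, 3]) The *$S$-derivative* of a set-valued mapping $F$ at $(\bar p,\bar x)\in\operatorname{gph}F$ is defined as follows: $v\in D^SF(\bar p,\bar x)(h)$ if there are $\tau_n>0$, $p_n\to\bar p$ and $x_n\in F(p_n)$ such that $\tau_n(p_n-\bar p,x_n-\bar x)\to(h,v)$.

We use the following standard results.

* **Maximal monotone operators** [15]. Given $\lambda>0$, a monotone operator $T$ is maximal if and only if $I+\lambda T$ is onto. Its graph is then sequentially closed in the strong–weak topology, and it has full domain if its range is bounded. A sum of two maximal monotone operators is maximal if one domain meets the interior of the other.
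* **Kirszbraun's theorem** [14]. A 1-Lipschitz mapping from a subset of a Hilbert space into a Hilbert space has a 1-Lipschitz extension to the whole space.
* **Ky Fan's inequality** [16]. Let $Z$ be nonempty, compact and convex. If $\varphi:Z\times Z\to\mathbb R$ is continuous, vanishes on the diagonal and is convex in its second variable, then some $x\in Z$ satisfies $\varphi(x,\cdot)\ge0$ on $Z$.
* **Resolvents of bifunctions** [17]. Let $Z\subset X$ be nonempty, closed and convex. Suppose that $\varphi:Z\times Z\to\mathbb R$ is separately continuous, vanishes on the diagonal, is convex in its second variable and satisfies $\varphi(x,y)+\varphi(y,x)\le0$. For each $z\in X$, some $x\in Z$ satisfies $\varphi(x,y)\ge\langle z-x,y-x\rangle$ for all $y\in Z$.

The next condition is a version of Lipschitz continuity in Vladimirov's pseudo-distance [11].

**Definition 2.5** Maximal monotone operators $T_p$ on $X$, $p\in P$, form a *$\rho$-family* if
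$$\langle g-g',x-x'\rangle\ge-\rho(p,q)\qquad\text{whenever }g\in T_px,\ g'\in T_qx'.\tag{2}$$

**Lemma 2.1** *Let $A_p$ be maximal monotone operators with $0\in A_{\bar p}\bar x$. Suppose that, for constants $a>0$ and $b\ge0$,*
$$\langle g-g',x-x'\rangle\ge-(a+b|g|+b|g'|)\rho(p,q)\qquad(g\in A_px,\ g'\in A_qx').$$
*Then $T_p=(A_p^{-1}+N_{\mathbb B})^{-1}$ is an $(a+2b)\rho$-family with ranges in $\mathbb B$. For $|g|<1$, one has $g\in T_px$ if and only if $g\in A_px$.*

*Proof* Write $\bar x=x+\lambda g$ with $g\in A_px$. Comparison with $(\bar x,0)$ gives $\lambda|g|^2\le(a+b|g|)\rho(p,\bar p)$, so $|g|<1$ for large $\lambda$. The sum theorem shows that $T_p$ is maximal monotone. The other assertions hold because $N_{\mathbb B}$ is monotone, has domain $\mathbb B$, and vanishes in its interior. $\square$

**Proposition 2.1** *Assume (A1)–(A3), and let $\bar x$ be a proper solution at $\bar p$ with weight $\mu$. Put $\kappa_1=\kappa|\mu|(1+2\kappa)+2\kappa$. There is a $\kappa_1\rho$-family with $0\in T_{\bar p}\bar x$ such that, for $0<\varepsilon<1$,*
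$$T_px\cap\varepsilon\mathbb B\ne\emptyset\quad\Longrightarrow\quad x\in E_\varepsilon(p).$$

*Proof* Let $\varphi_p=\langle\mu,f(p,\cdot,\cdot)\rangle$. For $x\in K(p)$, put
$$A_px=\{g\mid\varphi_p(x,y)\ge\langle g,y-x\rangle\ \ \forall y\in K(p)\},$$
and put $A_px=\emptyset$ otherwise. This operator is monotone, and $I+A_p$ is onto by the resolvent theorem. Hence it is maximal. Also $0\in A_{\bar p}\bar x$.

Let $g\in A_px$ and $g'\in A_qx'$. Testing with the point of $K(p)$ nearest to $x'$ gives
$$\langle g,x'-x\rangle\le\varphi_p(x,x')+(\kappa|\mu|+|g|)\kappa\rho(p,q).$$
Add the symmetric inequality and use $\varphi_p(x,x')+\varphi_q(x',x)\le\kappa|\mu|\rho(p,q)$. Lemma 2.1 then applies with $a=\kappa|\mu|(1+2\kappa)$ and $b=\kappa$.

If $g\in A_px$ and $|g|\le\varepsilon$, then $\varphi_p(x,y)+\varepsilon|y-x|\ge0$ on $K(p)$. Strict positivity of $\mu$ gives $x\in E_\varepsilon(p)$. $\square$

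If $K(\bar p)$ is bounded, the operator $A_{\bar p}$ above is onto. In that case a proper solution exists for every strictly positive normalized weight. We also need a converse construction.

**Proposition 2.2** *Let $(T_p)$ be a $\rho$-family with ranges in $\mathbb B$. Define*
$$f_p(x,y)=\sup\{\langle g,y-x\rangle-2|x-u|-\rho(p,q)\mid q\in P,\ u\in X,\ g\in T_qu\}.$$
*Then $f_p(x,x)=0$ and $f_p(x,y)+f_p(y,x)\le0$. The function $f_p(x,y)$ is 1-Lipschitz in $p$, 3-Lipschitz in $x$, and convex and 1-Lipschitz in $y$. Moreover, $\partial f_p(x,\cdot)(x)=T_px$.*

*Proof* The Lipschitz and convexity properties hold for each term of the supremum. Since $T_p$ has full domain, $f_p(x,x)=0$. For $g\in T_qu$ and $g'\in T_{q'}u'$, inequality (2) gives
$$\langle g-g',y-x\rangle\le\rho(q,q')+2|x-u|+2|y-u'|.$$
Therefore $f_p(x,y)+f_p(y,x)\le0$. It follows that $x\mapsto\partial f_p(x,\cdot)(x)$ is monotone. This operator contains $T_p$, so the two coincide. $\square$

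**Example 2.1** For the scalar problem $f(p,x,y)=p(y-x)$ on $[-1,1]$, one has $E_0(p)=\{-\operatorname{sign}p\}$ when $p\ne0$. Thus the restriction $\varepsilon>0$ in our selection theorems is necessary.

## 3 Selections for parametric monotone operators

We begin with arbitrary Hilbert spaces. For a maximal monotone operator $T_p$, define the gap function
$$\Gamma_p(x,g)=\sup_{(y,h)\in\operatorname{gph}T_p}\langle g-h,y-x\rangle.$$
It is nonnegative by maximality. The following inequality is known from the theory of enlargements [18].

**Lemma 3.1** *For all $x,x',g,g'\in X$,*
$$\langle g-g',x-x'\rangle\ge-2\Gamma_p(x,g)-2\Gamma_p(x',g').$$

*Proof* Expanding the inner product at the midpoint gives
$$0\le\Gamma_p\Big(\frac{x+x'}2,\frac{g+g'}2\Big)\le\frac12\Gamma_p(x,g)+\frac12\Gamma_p(x',g')+\frac14\langle g-g',x-x'\rangle.\qquad\square$$

**Proposition 3.1** *Let $P$ be a subset of a Hilbert space with $\operatorname{diam}P\le1$, and let $0<\alpha\le1$. Let $(T_p)$ be a $\rho$-family for $\rho(p,q)=|p-q|^\alpha$, with $0\in T_{\bar p}\bar x$. Put $t_k=2^{-k}$. Suppose that $\lambda_k$ decreases strictly to zero and*
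$$\Sigma:=\sum_{k\ge0}t_k^\alpha/\lambda_{k+1}<\infty.$$
*Then there is $x:P\to X$ such that $x(\bar p)=\bar x$, each $T_px(p)$ contains a vector of norm at most $\sqrt{10\Sigma}$, and*
$$|x(p)-x(q)|^2\le40\sum_{k\ge0}\lambda_k\min\{t^\alpha,\ t^2t_k^{\alpha-2}\},\qquad t=|p-q|.\tag{3}$$

*Proof* **Step 1: construction.** Choose a maximal set $P_k\subset P$ that contains $\bar p$ and whose distinct points are at least $t_k$ apart. Every point of $P$ is within $t_k$ of $P_k$. For $p\in P_k$, the reflected resolvent is defined on all of $X$ by
$$R_k(p,y+\lambda_kh)=y-\lambda_kh\qquad(h\in T_py).$$
By (2) and the identity $|a-\lambda b|^2-|a+\lambda b|^2=-4\lambda\langle a,b\rangle$,
$$|R_k(p,z)-R_k(q,z')|^2\le|z-z'|^2+4\lambda_kt_k^{\alpha-2}|p-q|^2\tag{4}$$
for $p,q\in P_k$. The right side is a squared Hilbert distance. By Kirszbraun's theorem, we extend $R_k$ to $P\times X$ so that (4) still holds.

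Set $z_0(p)=\bar x$. Suppressing the argument $p$, define $x_k$, $g_k$ and $z_{k+1}$ by
$$x_k+\lambda_kg_k=z_k,\qquad x_k-\lambda_kg_k=R_k(p,z_k),\qquad z_{k+1}=x_k+\lambda_{k+1}g_k.\tag{5}$$
Since $\bar p\in P_k$, we have $z_k(\bar p)=\bar x$ for all $k$.

**Step 2: a gap estimate.** Choose $p'\in P_k$ with $|p-p'|\le t_k$. Apply (4) to $(p,z_k(p))$ and $(p',y+\lambda_kh)$, where $h\in T_{p'}y$. This gives $\Gamma_{p'}(x_k(p),g_k(p))\le t_k^\alpha$.

By (2), every $(y,h)\in\operatorname{gph}T_q$ satisfies $\Gamma_{p'}(y,h)\le|p-q|^\alpha+t_k^\alpha$. Lemma 3.1, applied at $p'$, now yields
$$\Gamma_q(x_k(p),g_k(p))\le4t_k^\alpha+2|p-q|^\alpha\qquad(p,q\in P).\tag{6}$$

**Step 3: dependence on the parameter.** Write $\Delta$ for the difference of the values at $p$ and $q$, and let $t=|p-q|$. From (4),
$$\langle\Delta g_k,\Delta x_k\rangle\ge-t^2t_k^{\alpha-2}.$$
If $t\ge t_k$, then (6) and Lemma 3.1, applied at $q$, also give
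$$\langle\Delta g_k,\Delta x_k\rangle\ge-2(8t_k^\alpha+2t^\alpha)\ge-20t^\alpha.$$
Consequently, by (5),
$$\begin{aligned}|\Delta z_{k+1}|^2-|\Delta z_k|^2&=-2(\lambda_k-\lambda_{k+1})\langle\Delta g_k,\Delta x_k\rangle-(\lambda_k^2-\lambda_{k+1}^2)|\Delta g_k|^2\\&\le40\lambda_k\min\{t^\alpha,t^2t_k^{\alpha-2}\}.\end{aligned}$$
Thus every $z_n$ satisfies (3).

**Step 4: the residual.** Fix $p$ and $(y,h)\in\operatorname{gph}T_p$, and put $\Theta_k=|h+(y-z_k)/\lambda_k|^2$. By (5),
$$\Theta_k=\Big|h-g_k+\frac{y-x_k}{\lambda_k}\Big|^2,\qquad\Theta_{k+1}=\Big|h-g_k+\frac{y-x_k}{\lambda_{k+1}}\Big|^2.$$
Using (6) with $q=p$, we obtain
$$\Theta_{k+1}-\Theta_k\ge2\Big(\frac1{\lambda_{k+1}}-\frac1{\lambda_k}\Big)\langle h-g_k,y-x_k\rangle\ge-\frac{8t_k^\alpha}{\lambda_{k+1}}.$$
Moreover, $\langle h,y-\bar x\rangle\ge-1$ by (2), so $\Theta_0\ge|h|^2-2/\lambda_0\ge|h|^2-2\Sigma$. Therefore
$$|h|^2\le\Theta_n+10\Sigma\qquad\text{for every }n.\tag{7}$$

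**Step 5: passage to the limit.** Write $z_n=y_n+\lambda_nh_n$ with $h_n\in T_py_n$. For this pair $\Theta_n=0$, so (7) gives $|h_n|^2\le10\Sigma$. Since $y_n-x_n=-\lambda_n(h_n-g_n)$, estimate (6) gives
$$|h_n-g_n|^2\le4t_n^\alpha/\lambda_n\le4\Sigma.$$
Hence $(g_n)$ is bounded. As $z_{n+1}-z_n=-(\lambda_n-\lambda_{n+1})g_n$, the sequence $z_n(p)$ converges in norm to a point $x(p)$. Also $y_n\to x(p)$. Any weak cluster point of $(h_n)$ belongs to $T_px(p)$ and has the required norm. Step 3 gives (3). $\square$

**Theorem 3.1** *Let $P$, $\alpha$, $(T_p)$ and $(\bar p,\bar x)$ be as in Proposition 3.1, and let $\omega$ be $\alpha$-admissible. For every $\varepsilon>0$ there is $x:P\to X$ with*
$$x(\bar p)=\bar x,\qquad T_px(p)\cap\varepsilon\mathbb B\ne\emptyset,\qquad|x(p)-x(q)|\le\frac{c}{\varepsilon}\,\omega(|p-q|),$$
*where $c$ depends only on $\alpha$ and $\omega$.*

*Proof* We first find $b_k>0$ such that $\sum1/b_k<\infty$, the sequence $t_k^\alpha b_k$ decreases strictly to zero, and
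$$\sum_{k\le n}b_k4^{-(1-\alpha)(n-k)}+\sum_{k>n}b_k2^{-\alpha(k-n)}\le c_1M_n^2\qquad(n\ge0).\tag{8}$$

If $\alpha<1$, choose $\eta$ with $\max\{2^{-\alpha},4^{\alpha-1}\}<\eta<1$, and put
$$1/b_k=\sum_{j\ge0}\eta^{|k-j|}M_j^{-2}.$$
Summability follows from (1). The other properties follow from $b_{k+1}\le b_k/\eta$ and $b_k\le\eta^{-|k-n|}M_n^2$.

If $\alpha=1$, put
$$\frac1{b_k}=\sum_{j\ge0}\min\Big\{1,\Big(\frac{j+3}{k+3}\Big)^2\Big\}M_j^{-2}.$$
Then $\sum1/b_k\le4\sum(j+1)M_j^{-2}<\infty$ and $b_{k+1}\le\frac{16}9b_k$. For $k\le n$, monotonicity of $(M_j)$ gives
$$\frac1{b_k}\ge M_n^{-2}\sum_{j=0}^n\Big(\frac{j+1}{n+1}\Big)^2\ge\frac{n+1}{3M_n^2}.$$
The first sum in (8) is thus at most $3M_n^2$, and the second is at most $8b_n\le24M_n^2$.

Now apply Proposition 3.1 with $\lambda_k=\tau t_k^\alpha b_k$, where $\tau=20\varepsilon^{-2}\sum1/b_k$. We have $10\Sigma\le\varepsilon^2$. If $t_{n+1}<t\le t_n$, then (8) bounds the right side of (3) by
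$$40\tau c_1t_n^{2\alpha}M_n^2=40\tau c_1\omega(t_n)^2\le160\tau c_1\omega(t)^2.\qquad\square$$

We turn to $X=\mathbb R^d$. Let $S$ be a nonempty compact convex set with support function $\sigma_S$. Its width in a unit direction $v$ is $\operatorname{wd}_vS=\sigma_S(v)+\sigma_S(-v)$. Let $\xi$ be uniformly distributed on the unit sphere. The point $x_S(\xi)=\nabla\sigma_S(\xi)\in S$ exists almost surely. Put
$$\operatorname{st}S=\mathbb E\,x_S(\xi)=d\,\mathbb E[\sigma_S(\xi)\xi],\qquad H(S)=\mathbb E[x_S(\xi)\xi^T]=\mathbb E[\sigma_S(\xi)((d+1)\xi\xi^T-I)].$$
The second expressions follow by Gaussian integration by parts and polar coordinates. They show that the Steiner point $\operatorname{st}S$ (see [19]) and the symmetric matrix $H(S)$ are Lipschitz functions of $S$.

**Lemma 3.2** *The matrix $H(S)$ is positive semidefinite, and the following assertions hold.*

(i) $\operatorname{st}S+H(S)\mathbb B\subset S$.

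(ii) $\operatorname{tr}H(S)\ge\operatorname{diam}S/(2d)$.

(iii) *For each $\eta>0$ there is $\beta=\beta(d,\eta)>0$ such that $S\subset\mathbb B$, $|v|=1$ and $\langle H(S)v,v\rangle\le2\beta$ imply $\operatorname{wd}_vS\le\eta$.*

*Proof* For $|v|\le1$, the function $1+\langle\xi,v\rangle$ is a probability density. Averaging $x_S$ against it proves (i). For (ii), note that
$$\operatorname{tr}H(S)=\mathbb E\sigma_S(\xi)\ge\tfrac12\operatorname{diam}S\;\mathbb E|\xi_1|\ge\operatorname{diam}S/(2d).$$
For a unit vector $v$, let $\xi^*=\xi-2\langle\xi,v\rangle v$. Then
$$2\langle H(S)v,v\rangle=\mathbb E[\langle x_S(\xi)-x_S(\xi^*),v\rangle\langle\xi,v\rangle].$$
The integrand is nonnegative by monotonicity of $\nabla\sigma_S$, and it tends to $\operatorname{wd}_vS$ as $\xi\to v$. Hence $\langle H(S)v,v\rangle\ge0$, with equality only if $\operatorname{wd}_vS=0$. Compactness of the set of pairs $(S,v)$ with $S\subset\mathbb B$ gives (iii). $\square$

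**Theorem 3.2** *For each $d$ there is $L_d$ with the following property. Let $(T_p)$ be a $\rho$-family on $\mathbb R^d$, over any metric space, with $0\in T_{\bar p}\bar x$. For every $\varepsilon>0$ there is an $(L_d/\varepsilon)$-Lipschitz mapping $x$ such that $x(\bar p)=\bar x$ and $T_px(p)\cap\varepsilon\mathbb B\ne\emptyset$ for all $p$.*

*Proof* Replace $T_p$ by $T_p/\varepsilon$ and $\rho$ by $\rho/\varepsilon$, and apply Lemma 2.1. It then suffices to treat a family with ranges in $\mathbb B$ and to obtain a residual of norm at most $1/2$. Let $f_p$ be given by Proposition 2.2. Below, $c$ denotes constants depending only on $d$.

**Step 1: approximate values of the operator.** Put
$$\gamma_p(u,g)=\sup_y\,[f_p(y,u)+\langle g,y-u\rangle].$$
This function is nonnegative, and it is convex and lower semicontinuous in $g$. It vanishes if $g\in T_pu$. The converse follows from $\Gamma_p\le\gamma_p$ and maximality.

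A *state* is a triple $\theta=(p,u,r)\in P\times\mathbb R^d\times[0,\infty)$. The distance between two states is $\Delta=\rho(p,p')+|u-u'|+|r-r'|$. The set
$$W(\theta)=\{g\in\mathbb B\mid\gamma_p(u,g)\le r\}$$
is nonempty, compact and convex. For $g_0\in T_pu$ and $\tau\ge1$, we have
$$W(p,u,\tau r)\subset g_0+\tau(W(p,u,r)-g_0),\tag{9}$$
$$W(p,u,r)\subset W(p',u',r+\rho(p,p')+2|u-u'|).\tag{10}$$
If $\Delta>0$, a point of $W(\theta)$ lies in $W(p',u',r'+2\Delta)$. Moving it toward a point of $T_{p'}u'$ by the fraction $2\Delta/(r'+2\Delta)$ brings it into $W(\theta')$. By symmetry,
$$\max\{r,r'\}\operatorname{haus}(W(\theta),W(\theta'))\le4\Delta.\tag{11}$$

**Step 2: an operation on states.** Put $m=10(d+1)$, $\delta=1/m$ and $\eta=1/(2m^2)$. Take $\beta$ from Lemma 3.2(iii), and fix
$$D>\max\{4m^2,\ 12md^3(3m)^d/\beta\}.$$
For $W=W(\theta)$, define
$$a=\operatorname{st}\{g\in W\mid|g|\le\operatorname{dist}(0,W)+\delta\},\qquad Q=\chi(H(W)),$$
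where $\chi(t)=\min\{1,\max\{0,t/\beta-1\}\}$ acts on eigenvalues.

Both $a$ and $Q$ are Lipschitz functions of $W$. For $a$, moving toward the point of least norm shows that the set in braces is $(1+4/\delta)$-Lipschitz in $W$. For $Q$, a Lipschitz function of a symmetric matrix is Lipschitz in the Frobenius norm. Lemma 3.2 gives
$$|(I-Q)w|\le\eta\qquad(w\in W-W),\tag{12}$$
$$|\langle v,v'\rangle|\le\frac{\operatorname{wd}_{v'}W}{2\beta}\qquad(v\in\operatorname{ran}Q,\ |v|=|v'|=1).\tag{13}$$
Indeed, (12) follows by projecting $w$ onto the eigenspaces of $H(W)$ with eigenvalues at most $2\beta$. For (13), write $v=H(W)y$ with $|y|\le1/\beta$, and use $2|H(W)v'|\le\operatorname{wd}_{v'}W$.

Next put
$$Z=u+mrQ\mathbb B,\qquad\Phi(x)=\max_{y\in Z}[f_p(y,x)+\langle a,y-x\rangle],\qquad S(t)=\{x\in Z\mid\Phi(x)\le t\}.$$
The function $\Phi$ is convex. Ky Fan's inequality for $f_p(x,y)-\langle a,y-x\rangle$, followed by monotonicity, shows that $S(0)\ne\emptyset$. Define
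$$s=\sup_{t\ge0}\Big(\frac{\operatorname{diam}S(t)}D-t\Big),\qquad u^+=\operatorname{st}S(s),\qquad r^+=2ms,$$
and let $\theta^+=(p,u^+,r^+)$ and $W^+=W(\theta^+)$. Since $0\le s\le2mr/D$, we have $r^+\le r$. If $r=0$, then $\theta^+=\theta$. Furthermore,
$$\operatorname{diam}S(t)\le D(s+t),\qquad\operatorname{diam}S(s)\ge Ds.\tag{14}$$
Only the second inequality needs proof. Suppose that it fails, so that $s>0$. For $t>s$, convexity gives $\operatorname{diam}S(t)\le(t/s)\operatorname{diam}S(s)<Dt$. For $t\le s$, the expression defining $s$ is at most $\operatorname{diam}S(s)/D<s$. These two bounds contradict the definition of $s$.

**Step 3: the mapping $\theta\mapsto\theta^+$ is Lipschitz.** Use primes for the objects attached to $\theta'$. By (11), $r(|a-a'|+\|Q-Q'\|)\le c\Delta$, and hence $\operatorname{haus}(Z,Z')\le c\Delta$. Match points of $Z$ and $Z'$ in the definition of $\Phi$. The Lipschitz properties of $f$ and the bound $\operatorname{diam}Z\le2mr$ give
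$$S(t)\subset S'(t+c\Delta)+c\Delta\mathbb B\qquad(t\ge0),$$
and the symmetric inclusion also holds. It follows that $|s-s'|\le c\Delta$.

For $h>0$, move a point of $S'(s'+h)$ toward a point of $S'(0)$ by the fraction $h/(s'+h)$. By (14), this shows that $S'(s'+h)\subset S'(s')+2Dh\mathbb B$. Together with the symmetric statement, these inclusions give $\operatorname{haus}(S(s),S'(s'))\le c\Delta$. The claim follows because the Steiner point is Lipschitz.

**Step 4: control of the residual.** We claim that
$$\operatorname{dist}(0,W^+)\le\operatorname{dist}(0,W)+5\delta.\tag{15}$$
We may assume $r>0$. Ky Fan's inequality gives $x\in Z$ such that
$$f_p(x,y)-\langle a,y-x\rangle+\delta|y-u^+|-\delta|x-u^+|\ge0\qquad(y\in Z).$$
Taking $y=u^+$ yields $\delta|x-u^+|\le\Phi(u^+)\le s$. The left side is minimized at $y=x$. Hence there are $g\in T_px$ and $b\in\delta\mathbb B$ with $\nu=a+b-g\in N_Z(x)$. Since $a\in W$,
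$$mr|Q\nu|=\langle\nu,x-u\rangle\le f_p(x,u)+\langle a,x-u\rangle+\delta mr\le2r.$$
Thus $|Q(a-g)|\le3\delta$.

By (10), $g\in W(p,u,2mr)$, so (9) gives $a-g\in2m(W-W)$. By (12), $|(I-Q)(a-g)|\le\delta$. Therefore $|g|\le|a|+4\delta$. Finally, $2|x-u^+|\le r^+$, so $g\in W^+$ by (10). This proves (15).

**Step 5: a direction of small width.** Suppose that $r^+>0$. Let $\ell$ be the largest eigenvalue of $H(S(s))$, with unit eigenvector $v$. Lemma 3.2 and (14) give
$$\ell\ge Ds/(2d^2),\qquad u^+\pm\ell v\in S(s).$$
In particular, $v\in\operatorname{ran}Q$. For $g\in W^+$ and $y=u^++\ell v/2$, convexity gives
$$0\le f_p(y,u^+)+f_p(y,u^++\ell v)\le r^++s-\tfrac\ell2\langle g-a,v\rangle.$$
The same holds for $-v$. Since $r^++s\le3ms$,
$$\operatorname{wd}_vW^+\le24md^2/D.\tag{16}$$
Also $W^+\subset W(p,u,3mr)$ by (10). Hence, by (9),
$$\operatorname{wd}_{v'}W^+\le3m\operatorname{wd}_{v'}W\qquad\text{for every unit vector }v'.\tag{17}$$

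**Step 6: termination.** Start from $\theta_0=(p,\bar x,\rho(p,\bar p))$, and write $\theta_{j+1}=\theta_j^+=(p,u_{j+1},r_{j+1})$. By (10), $0\in W(\theta_0)$.

Suppose that $r_{d+1}>0$. Then Step 5 applies to $\theta_0,\dots,\theta_d$ and supplies unit vectors $v_0,\dots,v_d$. By (13), (16) and (17), for $i<j$,
$$|\langle v_i,v_j\rangle|\le\frac{12md^2(3m)^d}{\beta D}<\frac1d.$$
Their Gram matrix is strictly diagonally dominant and hence invertible. This is impossible for $d+1$ vectors in $\mathbb R^d$.

Thus $r_{d+1}=0$. For $x(p)=u_{d+1}$, we have $W(\theta_{d+1})=T_px(p)$. By (15), this set contains a vector of norm at most $5(d+1)\delta=1/2$. By Step 3, $x$ is Lipschitz with a constant depending only on $d$. At $\bar p$ we have $r_0=0$, so $x(\bar p)=\bar x$. $\square$

## 4 Selections of perturbation maps for parametric vector equilibrium problems

For a set-valued mapping $G$ with values in $Y$, the perturbation mapping is $V=\min_CG$. The selections in this section consist of exact minimal points.

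**Theorem 4.1** *Let $P$ be a subset of a Hilbert space with $\operatorname{diam}P\le1$, and let $0<\alpha\le1$. Suppose that each $G(p)+C$ is nonempty, closed and convex, and that $\operatorname{haus}(G(p),G(q))\le\kappa|p-q|^\alpha$. Let $\bar z$ minimize $\langle\mu,\cdot\rangle$ over $G(\bar p)$ for some $\mu\in\operatorname{int}C^*$. For every $\alpha$-admissible $\omega$, the mapping $V$ has an $\omega$-continuous selection through $(\bar p,\bar z)$.*

*Proof* Choose $0<\varepsilon<1$ with $\langle\mu,c\rangle\ge2\varepsilon|c|$ for all $c\in C$. Consider the scalar problem with bifunction $\langle\mu,y-x\rangle$ and feasible sets $G(p)+C$. Apply Theorem 3.1 to the family $T_p/\kappa_1$ from Proposition 2.1, with accuracy $\varepsilon/\kappa_1$. We obtain an $\omega$-continuous selection $z$ of $E_\varepsilon$ through $(\bar p,\bar z)$.

If $c\in C$ and $z(p)-c\in G(p)+C$, then $-\langle\mu,c\rangle+\varepsilon|c|\ge0$, so $c=0$. Therefore $z(p)\in\min_C(G(p)+C)=V(p)$. $\square$

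**Remark 4.1** The perturbation mapping of [5] corresponds to $G(p,x)=f(p,x,K(p))\cup\{0\}$ on $\operatorname{gph}K$. By (A2), the added point is already in the image. Suppose that the data are $\alpha$-Hölder, $U$ is bounded, and $f$ is also uniformly Lipschitz in $x$. Then $G$ is $\alpha$-Hölder in $(p,x)$. The sets $G(p,x)+C$ are convex, and they are closed by weak compactness of $K(p)$. Thus Theorem 4.1 applies, after rescaling the parameter, when $\operatorname{int}C^*\ne\emptyset$.

For the lower bounds we use the Abel–Dini theorem: if $m_k>0$ and $\sum m_k=\infty$, then
$$s_k=\frac{m_k}{m_1+\dots+m_k}\quad\text{satisfies}\quad\sum s_k=\infty,\qquad s_k/m_k\to0.\tag{18}$$

**Theorem 4.2** *Let $0<\alpha\le1$, and let $\omega$ be a modulus with $\int_0^1t^{2\alpha-1}\omega(t)^{-2}dt=\infty$. Put $Y=\ell^2\times\mathbb R$ and $C=\{(u,s)\mid|u|\le s\}$. There is an $\alpha$-Hölder mapping $G$ on $[-1/3,1/3]$, with nonempty compact convex values in $Y$, such that $\min_CG$ has no $\omega$-continuous selection.*

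*Proof* The numbers $m_k=4^{-2\alpha k}\omega(4^{-k})^{-2}$ have a divergent sum. Take $s_k$ from (18), and put
$$a_k=\max\{\sqrt{s_k},1/k\},\qquad R_k=4^{-\alpha k}/a_k,\qquad J=\{k\mid s_k\ge k^{-2}\}.$$
Then $\sum_{k\in J}a_k^2=\infty$, and $R_k/\omega(4^{-k})\to\infty$ along $J$. Since $R_k\le k4^{-\alpha k}$, the set $Z=\{u\mid|u_k|\le R_k\ \forall k\}$ is compact in $\ell^2$.

For $\sigma\in\{-1,1\}^{\mathbb N}$, define
$$t(\sigma)=\sum_{k\ge1}\sigma_k4^{-k},\qquad\psi_{t(\sigma)}(u)=-\sum_{k\ge1}a_k\sigma_ku_k\quad(u\in Z).$$
The last series converges uniformly and defines a continuous affine function. If $\sigma$ and $\sigma'$ first differ at index $n$, then
$$|t(\sigma)-t(\sigma')|\ge4^{-n},\qquad\sup_Z|\psi_{t(\sigma)}-\psi_{t(\sigma')}|\le2\sum_{k\ge n}4^{-\alpha k}.$$
Thus $t\mapsto\psi_t$ is $\alpha$-Hölder on the Cantor set of points $t(\sigma)$. Affine interpolation across the gaps extends it to an $\alpha$-Hölder mapping on $[-1/3,1/3]$. Set
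$$G(t)=\{(u,\psi_t(u))\mid u\in Z\}.$$

Every minimal point $(u,\psi_{t(\sigma)}(u))$ of $G(t(\sigma))$ satisfies
$$\sum_{k:\ u_k\ne\sigma_kR_k}a_k^2\le1.\tag{19}$$
Otherwise, choose finitely many of these indices for which $A=\sum a_k^2>1$, and replace their coordinates $u_k$ by $u_k+\tau a_k\sigma_k$. For small $\tau>0$, the new vector lies in $Z$. The first component moves by $\tau\sqrt A$, while the second decreases by $\tau A$. This contradicts minimality.

Suppose that an $\omega$-continuous selection exists, with first component $u(t)$. Changing only $\sigma_k$ changes $t(\sigma)$ by $2\cdot4^{-k}$. For large $k\in J$, the equality $u_k(t(\sigma))=\sigma_kR_k$ therefore cannot hold both before and after this change. For independent uniform signs, it fails with probability at least $1/2$. Taking expectations in (19) contradicts $\sum_{k\in J}a_k^2=\infty$. $\square$

**Remark 4.2** The cone in Theorem 4.2 is self-dual and solid. Hence the condition in Theorem 4.1 is exact for $\alpha<1$. For $\alpha=1$, Theorem 4.2 excludes Lipschitz selections, and even the modulus $t\sqrt{\log(1/t)}$, but it does not match the sufficient condition.

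## 5 Selections of the solution mapping for parametric vector equilibrium problems

For equilibrium problems, the additional logarithm at $\alpha=1$ is necessary. We first construct the problems that show this.

Regard $X=\ell^2(\mathbb C)$ as a real Hilbert space. Let $b_k>0$, $k\ge1$, have at most polynomial growth. Define a curve $w$ and a bounded positive operator $\Lambda$ by
$$w_k(t)=\sqrt{b_k}\,2^{-k}\exp(i2^kt),\qquad(\Lambda g)_k=b_k2^{-k}g_k.$$
The same construction can be made with finitely many coordinates.

**Lemma 5.1** *There is a scalar problem with $P=\mathbb R$ and $K(t)=X$ that satisfies (A1)–(A3) with $\kappa=2$ and $\rho(t,t')=|t-t'|$, and for which*
$$E_\varepsilon(t)=w(t)+\varepsilon\Lambda\mathbb B\qquad(0\le\varepsilon<1).\tag{20}$$
*Let $x=w+\Lambda g$ be a selection of $E_\varepsilon$ on a compact interval $I$, with $|x(t)-x(t')|\le L\omega(|t-t'|)$. Put $h_k=\pi2^{-k}$. If $F$ is a set of indices $k\le n$ for which $h_k\le|I|/2$ and $b_k=b$, then*
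$$\frac{\#F}{b}\le\frac{\pi^2L^2\omega(h_n)^2}{b^2h_n^2}+\frac4{|I|}\sum_{k\in F}\int_I|g_k(t)|^2dt.\tag{21}$$

*Proof* Define maximal monotone operators by
$$T_t^{-1}g=w(t)+\Lambda g+N_{\mathbb B}(g).$$
For $g\in T_tx$ and $g'\in T_{t'}x'$, completing the square in each coordinate gives
$$\begin{aligned}\langle g-g',x-x'\rangle&\ge-\sum_k\frac{|w_k(t)-w_k(t')|^2}{4b_k2^{-k}}\\&\ge-\sum_k\min\{2^{-k},2^{k-2}|t-t'|^2\}\ge-2|t-t'|.\end{aligned}$$
Proposition 2.2 supplies the bifunction. By the subdifferential sum rule, $x\in E_\varepsilon(t)$ if and only if $T_tx$ meets $\varepsilon\mathbb B$. This proves (20).

Let $k\in F$. Since $w_k(t+h_k)=-w_k(t)$, every $t$ in the left half $I'$ of $I$ satisfies
$$\frac2{\sqrt{b_k}}\le\frac\pi{b_k}\frac{|x_k(t+h_k)-x_k(t)|}{h_k}+|g_k(t)|+|g_k(t+h_k)|.\tag{22}$$
Let $\beta_k$ be the norm of $(x_k(\cdot+h_n)-x_k)/h_n$ in $L^2(I\cap(I-h_n))$. Then
$$\sum_k\beta_k^2\le|I|L^2\omega(h_n)^2/h_n^2.$$
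An increment of length $h_k$ is a sum of $2^{n-k}$ increments of length $h_n$. Hence the difference quotient in (22) has $L^2(I')$ norm at most $\beta_k$. Taking norms in (22) and squaring gives
$$\frac{|I|}{b}\le\frac{\pi^2\beta_k^2}{b^2}+4\int_I|g_k|^2.$$
Summation over $F$ proves (21). $\square$

We can now prove the main result.

**Theorem 5.1** *Let $0<\alpha\le1$, and let $\omega$ be a modulus. The following assertions are equivalent.*

(i) *The modulus $\omega$ is $\alpha$-admissible.*

(ii) *There is $c=c(\alpha,\omega)$ with the following property. For every vector equilibrium problem with $\alpha$-Hölder data, every proper solution $\bar x$ at $\bar p$, and every $0<\varepsilon<1$, there is a selection $x$ of $E_\varepsilon$ such that*
$$x(\bar p)=\bar x,\qquad|x(p)-x(q)|\le\frac{c\,\kappa_1}{\varepsilon}\,\omega(|p-q|)\quad(p,q\in P).$$
*Here $\kappa_1$ is the constant of Proposition 2.1.*

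(iii) *Consider any scalar problem with $\alpha$-Hölder data, a compact parameter interval and a separable space $X$, which is solvable at every parameter. For some $0<\varepsilon\le1/2$, its mapping $E_\varepsilon$ has an $\omega$-continuous selection.*

*Proof* To obtain (ii) from (i), apply Theorem 3.1 to the family $T_p/\kappa_1$ of Proposition 2.1, with accuracy $\varepsilon/\kappa_1$. Clearly (ii) implies (iii). Suppose that (i) fails.

If $\alpha<1$, take $K=G$ from Theorem 4.2, and let the scalar bifunction be the last coordinate of $y-x$. This problem is solvable by compactness. Let $C$ be the cone of that theorem. If $y-x=(u,s)\in-C\setminus\{0\}$, then $s<0$ and $|y-x|\le\sqrt2|s|$. Hence $s+\varepsilon|y-x|<0$ for $\varepsilon\le1/2$. Thus $E_\varepsilon\subset\min_CG$, and (iii) fails.

If $\alpha=1$, the second series in (1) diverges. Since $(M_n)$ is nondecreasing, the numbers $m_j=4^jM_{2^j}^{-2}$ also have a divergent sum. Take $s_j$ from (18), and put $J=\{j\mid s_j\ge2^{-j}\}$. Then $\sum_{j\in J}s_j=\infty$. Set $b_1=1$ and
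$$b_k=\min\{2^j/s_j,\,4^j\}\qquad\text{for }k\in F_j:=\{2^{j-1}+1,\dots,2^j\},\ j\ge1.$$
We have $b_k\le4k^2$. Consider the problem of Lemma 5.1 on $I=[0,1]$. It has the solution $w(t)$ at each $t$.

Suppose that $x=w+\Lambda g$ is an $\omega$-continuous selection of $E_\varepsilon$, where $\varepsilon<1$. For large $j\in J$, apply (21) with $F=F_j$ and $n=2^j$. Since $\omega(h_n)/h_n\le M_n$, we obtain
$$\frac{s_j}2\le\pi^2L^2\frac{s_j^2}{m_j}+4\sum_{k\in F_j}\int_0^1|g_k|^2.$$
By (18), the first term on the right is at most $s_j/4$ for large $j$. The last terms have total sum at most $4\varepsilon^2$. This contradicts $\sum_{j\in J}s_j=\infty$, so (iii) fails. $\square$

In finite dimensions the logarithmic loss disappears.

**Theorem 5.2** *Let $X=\mathbb R^d$ and let $P$ be any metric space. Assume (A1)–(A3), and let $\bar x$ be a proper solution at $\bar p$. For each $0<\varepsilon<1$, the mapping $E_\varepsilon$ has a selection through $(\bar p,\bar x)$ with Lipschitz constant at most $L_d\kappa_1/\varepsilon$.*

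*For each even $d$ and each $0<\varepsilon<1$, there is such a scalar problem on an interval, with $\kappa=2$, for which every Lipschitz selection of $E_\varepsilon$ has constant at least $d/(8\pi\varepsilon)$.*

*Proof* The first assertion follows from Proposition 2.1 and Theorem 3.2. For the second, use Lemma 5.1 in $\mathbb C^n$ with $n=d/2$, $I=[0,2\pi]$, $\omega(t)=t$ and $b_k=b=n/(8\varepsilon^2)$. For $F=\{1,\dots,n\}$, inequality (21) gives
$$8\varepsilon^2\le\pi^2L^2/b^2+4\varepsilon^2.$$
Thus $L\ge2\varepsilon b/\pi=d/(8\pi\varepsilon)$. $\square$

**Corollary 5.1** *In the first assertion of Theorem 5.2, let $P$ be an open subset of a Euclidean space with its usual metric, and let $x$ be the resulting selection. For all $p$ and $h$, the set $D^SE_\varepsilon(p,x(p))(h)$ contains a vector of norm at most $L_d\kappa_1|h|/\varepsilon$. For almost every $p$, it contains $\nabla x(p)h$ for all $h$.*

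*Proof* Take cluster points of the difference quotients of $x$, and apply Rademacher's theorem. $\square$

Our last example shows that, in infinite dimensions, the $S$-derivative may allow every velocity although no branch has finite length.

**Example 5.1** Take $b_k=k$ in Lemma 5.1, and let $0<\varepsilon<1$.

*No selection of $E_\varepsilon$ has bounded variation on a nondegenerate compact interval $I$.* Indeed, suppose that $x=w+\Lambda g$ has finite variation $v$ on $I$. The pointwise inequality (22) holds for every selection. Integrating it over $I'$ gives, for large $k$,
$$\frac{|I|}{\sqrt k}\le\frac{\pi v}{k}+2\int_I|g_k|.$$
Hence $\int_I|g_k|^2\ge c/k$ for some $c>0$ and all large $k$. This contradicts $|g(t)|\le\varepsilon$.

*Nevertheless, $D^SE_\varepsilon(t,x)(1)=X$ whenever $x=w(t)+\Lambda g$ with $|g|<\varepsilon$.* To see this, let $y$ be finitely supported, and put $h=2^{-n}$ and $N=n+\lceil\log_2n\rceil$. Define
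$$g'_k=g_k+\frac{hy_k-w_k(t+h)+w_k(t)}{k2^{-k}}\quad(k\le N),\qquad g'_k=g_k\quad(k>N).$$
Since
$$\sum_{k\le N}\frac{|w_k(t+h)-w_k(t)|^2}{k^24^{-k}}\le\sum_{k\le N}\frac{\min\{4,4^{k-n}\}}k=O\Big(\frac{\log n}n\Big),$$
we have $g'\to g$. Thus $x'=w(t+h)+\Lambda g'\in E_\varepsilon(t+h)$ for large $n$, and
$$|x'-x-hy|^2\le4\sum_{k>N}k4^{-k}=O(h^2/n).$$
Therefore $y\in D^SE_\varepsilon(t,x)(1)$. This set is closed, so it equals $X$.

## 6 Conclusion

For monotone, cone-convex vector equilibrium problems with Lipschitz or Hölder data in Hilbert spaces, we have characterized the moduli of continuity that branches of quasi-solutions can always attain. For Lipschitz data and finite-dimensional decisions, the branches can be chosen Lipschitz. Neither result assumes strong monotonicity or metric regularity.

Two questions are not settled here. For perturbation mappings with Lipschitz data in Hilbert spaces, our necessary and sufficient integral conditions differ by a logarithmic factor. In finite dimensions, the best constant $L_d$ grows at least linearly in $d$, but our construction does not determine its order.
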